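# A Short Proof of Coprimeness for Structured Factorizations of Linear Time–Invariant Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabău, Oară, Warnick and Jadbabaie associate a family of pairs $(W_K,V_K)$ with a strictly proper state–space system whose output matrix has full row rank. Their main theorem says that, for a controllable and observable system, each $(\lambda I-W_K,V_K)$ is a left coprime factorization of the transfer function, in the sense that the compound matrix has no finite or infinite zeros. We deduce this from one observation: every right inverse of the controllability pencil contains a right inverse of that compound matrix as a submatrix. The proof uses no realization theory and does not need observability. It also gives explicit Bézout identities.

## I. Introduction

Gonçalves and Warnick [1] describe a Linear Time–Invariant (LTI) network by eliminating its unmeasured states. What remains is a relation $\lambda y=Wy+Vu$, from which the Dynamical Structure Function (DSF) is obtained. Sabău, Oară, Warnick and Jadbabaie [2] enlarged $(W,V)$ to a family $(W_K,V_K)$ with assignable poles. They proved that, for a minimal realization, every member of the family gives a left coprime factorization [2, Theorem IV.2]. This theorem is their link between DSFs and Youla–type synthesis, and it is the subject of the present paper. It reappears, again for minimal realizations, in later work of Sabău, Sperilă, Oară and Jadbabaie [3, Theorem 4.4].

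### A. An Introductory Example

The double integrator with measured position has $W=0$ and $V=1/\lambda$. Its controllability pencil $[\,\lambda I-A\;\;B\,]$ satisfies

$$
\begin{bmatrix}\lambda&-1&0\\0&\lambda&1\end{bmatrix}
\begin{bmatrix}\lambda+2\\-1\\ \lambda\end{bmatrix}\frac1{(\lambda+1)^2}
=\begin{bmatrix}1\\0\end{bmatrix}.
$$

To eliminate the velocity, add $1/\lambda$ times the second row to the first. The right–hand side does not change, so

$$
(\lambda-W)\,\frac{\lambda+2}{(\lambda+1)^2}+V\,\frac{\lambda}{(\lambda+1)^2}=1 .
$$

The row operation has a pole at the origin, but it puts no pole into the coefficients of this Bézout identity. The general proof is the same computation with blocks.

### B. Motivation and Scope of Work

A rational matrix can have a pole and a zero at the same point, as $\operatorname{diag}(\lambda,1/\lambda)$ does. Zeros therefore cannot be excluded just by computing ranks where the matrix is finite. The proof in [2] handles this in four stages:

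1. It constructs a pencil realization of the improper matrix $[\,\lambda I-W_K\;\;V_K\,]$.
2. It proves that realization minimal by four rank tests.
3. It invokes a theorem relating the zeros of a rational matrix to those of a minimal system pencil [4].
4. It excludes finite zeros by a chain of pencil equivalences, and infinite zeros by referring to an adaptation of a lemma from [5].

One could shorten the finite part by regarding $[\,\lambda I-A\;\;B\,]$ itself as a system matrix and citing Rosenbrock's theorem on irreducible system matrices [6]. That route leaves the coincidence of poles and zeros to the cited theorem, and it still needs observability. Our aim is to avoid any such theorem.

### C. Contribution

We replace the four stages by one matrix multiplication, which treats finite points and infinity alike. Beyond matrix algebra, the proof uses only the definition of a zero and the rank condition for controllability. It establishes [2, Theorem IV.2] and [3, Theorem 4.4] in full, and removes their observability hypothesis. The comparison of proofs above is with [2]. For [3] we compare statements only, as we have not examined the proofs in its appendices.

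The ingredients are known. The elimination is that of [1], and our multiplier $\Omega$ is the first block row of one used in [2]. Certifying coprimeness by a right inverse is classical [7]. Bézout factors built from state feedback go back to Nett, Jacobson and Balas [8], and versions based on reduced–order observers were given by Telford and Moore [9] and Hippe [10]. Up to a sign, equation (8) below is the state–feedback constraint of System Level Synthesis [11]. What we add is the observation that this equation survives the elimination, and that this alone proves the theorem.

### D. Outline of the Paper

Sections II and III introduce the pairs $(W_K,V_K)$. Section IV states the coprimeness theorem and relates the pairs to stable factorizations, and Section V concludes. Appendix A recalls the definition of a zero, and Appendix B contains the deferred proofs. The main theorem depends only on identity (3), the change of coordinates (5), Lemma A.2 and the first proof in Appendix B.

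## II. Dynamical Structure Functions

Consider a real system of order $n$, with $m$ inputs and $p$ outputs, whose Transfer Function Matrix (TFM) is $L(\lambda)=C(\lambda I_n-A)^{-1}B$. Time may be continuous or discrete. A TFM is *stable* if it is proper and its poles lie in the open left half–plane or the open unit disk, respectively.

**Assumption II.1 (Regularity).** Throughout the paper, $C$ has full row rank.

We may then choose coordinates in which

$$
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad
B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad
C=\begin{bmatrix}I_p&O\end{bmatrix}. \tag{1}
$$

The pair $(A,B)$ is *controllable at* $\mu\in\mathbb C$ if $[\,\mu I_n-A\;\;B\,]$ has rank $n$. By the Popov–Belevitch–Hautus test, it is controllable exactly when this holds for every $\mu\in\mathbb C$.

Following [1], put

$$
H=A_{12}(\lambda I_{n-p}-A_{22})^{-1},\qquad W=A_{11}+HA_{21},\qquad V=B_1+HB_2 . \tag{2}
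$$

Let $\Omega=[\,I_p\;\;H\,]$. Since $H(\lambda I_{n-p}-A_{22})=A_{12}$, block multiplication gives

$$
\Omega\,(\lambda I_n-A)=(\lambda I_p-W)\,C,\qquad \Omega B=V,\qquad \Omega C^{\top}=I_p . \tag{3}
$$

Multiplying the first equality on the right by $(\lambda I_n-A)^{-1}B$ gives $V=(\lambda I_p-W)L$. As $W$ is proper, $\lambda I_p-W$ is invertible, and hence

$$
L=(\lambda I_p-W)^{-1}V . \tag{4}
$$

If $D$ is the diagonal part of $W$, the DSF of (1) consists of $Q=(\lambda I_p-D)^{-1}(W-D)$ and $P=(\lambda I_p-D)^{-1}V$. Thus $V$ and the off–diagonal part of $W$ carry the sparsity pattern of the DSF.

## III. Viable Pairs Revisited

For $K\in\mathbb R^{(n-p)\times p}$, the change of coordinates $T_K=\begin{bmatrix}I&O\\K&I\end{bmatrix}$ preserves $C$ and $L$. It replaces $(A,B)$ by $A^K=T_KAT_K^{-1}$ and $B^K=T_KB$, that is,

$$
A^K=\begin{bmatrix}A_{11}-A_{12}K&A_{12}\\ A_{21}+KA_{11}-A_{22}K-KA_{12}K&A_{22}+KA_{12}\end{bmatrix},\qquad
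B^K=\begin{bmatrix}B_1\\KB_1+B_2\end{bmatrix}. \tag{5}
$$

**Definition III.1.** Let $H_K,W_K,V_K$ be the matrices (2) formed from $(A^K,B^K)$, and put

$$
G_K=\begin{bmatrix}\lambda I_p-W_K&V_K\end{bmatrix}.
$$

The pairs $(W_K,V_K)$ are exactly those displayed in [2, Theorem III.6], for which the coprimeness theorem of [2] is stated. They have the following intrinsic description, due to [3, Theorem 3.14]. We include a proof for completeness, although the main theorem does not use it.

**Proposition III.2.** *Suppose that (1) is minimal. A pair of TFMs $(W',V')$ equals $(W_K,V_K)$ for some $K$ if and only if $L=(\lambda I_p-W')^{-1}V'$ and $[\,W'\;\;V'\,]$ is proper with McMillan degree at most $n-p$.*

*Proof.* See Appendix B. ∎

**Remark III.3.** The definition of a *viable pair* in [2, Definition III.2] bounds only the degree of $W'$. The joint bound adopted in [3] is a necessary correction. For the double integrator, $W'=1$ and $V'=(\lambda-1)/\lambda^2$ satisfy the earlier definition. This pair is outside the family, since $V_K=1/(\lambda-K)$. It also fails to give a coprime factorization, since $[\,\lambda-W'\;\;V'\,]$ vanishes at $\lambda=1$.

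## IV. Main Results

### A. The Coprimeness Theorem

As in [2], a factorization $L=M^{-1}N$ is called *left coprime* if $[\,M\;\;N\,]$ has no zeros in $\mathbb C\cup\{\infty\}$.

**Theorem IV.1.** *For every realization (1) and every $K\in\mathbb R^{(n-p)\times p}$, we have $L=(\lambda I_p-W_K)^{-1}V_K$. The matrix $G_K$ has no zero at infinity, and no zero at any point where $(A,B)$ is controllable.*

*In particular, if $(A,B)$ is controllable, then $(\lambda I_p-W_K,V_K)$ is a left coprime factorization of $L$.*

*Proof.* See Appendix B. ∎

### B. From Viable Pairs to Stable Left Coprime Factorizations

A factorization $L=M^{-1}N$ is a *stable left coprime factorization* if $[\,M\;\;N\,]$ is stable and has a stable right inverse. In [2, Lemma IV.4], such factorizations are derived from a pole displacement theorem. The proof of Theorem IV.1 lets us write the right inverse down directly.

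**Corollary IV.2.** *For every $K$ and every $F\in\mathbb R^{m\times n}$, the strictly proper TFM*

$$
R=\begin{bmatrix}C\\-F\end{bmatrix}(\lambda I_n-A^K-B^KF)^{-1}C^{\top} \tag{6}
$$

*satisfies $G_KR=I_p$.*

*Suppose further that $(A,B)$ is stabilizable and that $W_K,V_K$ are stable. Let $\Theta=S_1(\lambda I_p-A_x)^{-1}S_2$, where $A_x,S_1,S_2$ are real $p\times p$ matrices, $A_x$ is stable and $S_1,S_2$ are invertible. Then $[\,M\;\;N\,]=\Theta G_K$ is a stable left coprime factorization of $L$. For any $F$ that makes $A^K+B^KF$ stable, $R\Theta^{-1}$ is a stable right inverse of $[\,M\;\;N\,]$.*

*Proof.* See Appendix B. ∎

### C. From Stable Left Coprime Factorizations to Viable Pairs

The passage in the other direction [2, Theorem IV.9] can be read off from (4).

**Proposition IV.3.** *Let $E=\begin{bmatrix}E_1\\E_2\end{bmatrix}\in\mathbb R^{n\times p}$, and consider the observer–based factors*

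$$
[\,M\;\;N\,]=[\,I_p\;\;O\,]+C(\lambda I_n-A-EC)^{-1}[\,E\;\;B\,].
$$

*Suppose that a real matrix $K$ solves*

$$
K(A_{11}+E_1)-A_{22}K-KA_{12}K+A_{21}+E_2=O . \tag{7}
$$

*Then $[\,M\;\;N\,]=(\lambda I_p-A_x)^{-1}G_K$, where $A_x=A_{11}+E_1-A_{12}K$.*

*Proof.* See Appendix B. ∎

## V. Conclusions

The coprimeness of $(\lambda I-W_K,V_K)$ is inherited from the controllability pencil, because eliminating the unmeasured states only deletes rows and columns from a right inverse. Observability is useful for assigning the poles of $W_K$ and $V_K$, but coprimeness does not depend on it.

## Appendix A

A rational matrix is *finite at* $\mu\in\mathbb C\cup\{\infty\}$ if none of its entries has a pole there. Put $t=\lambda-\mu$ for $\mu\in\mathbb C$, and $t=1/\lambda$ for $\mu=\infty$. Zeros are defined in the usual way, by the Smith–McMillan form [12, Section 6.5], which we state locally.

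**Definition A.1.** Let $G$ be a rational matrix with $p$ rows and normal rank $p$. Its Smith–McMillan form at $\mu$ is

$$
G=U_1\,[\,\Delta\;\;O\,]\,U_2,\qquad \Delta=\operatorname{diag}(t^{k_1},\dots,t^{k_p}),\qquad k_i\in\mathbb Z,
$$

where $U_1,U_2$ and their inverses are finite at $\mu$. The point $\mu$ is a *zero* of $G$ if some $k_i>0$.

**Lemma A.2.** *If $GR=I_p$ for a rational matrix $R$ that is finite at $\mu$, then $\mu$ is not a zero of $G$. This holds whether or not $\mu$ is a pole of $G$.*

*Proof.* The equation $GR=I_p$ shows that $G$ has normal rank $p$, and it gives $\Delta^{-1}=[\,I_p\;\;O\,]\,U_2RU_1$. The right–hand side is finite at $\mu$, so every $k_i\le0$. ∎

## Appendix B

**Proof of Theorem IV.1.** The change of coordinates (5) preserves $C$, $L$ and controllability at each point, so we may take $K=O$. The factorization is then (4).

Let $\mu$ be infinity or a point where $(A,B)$ is controllable. There are rational matrices $X,Y$, finite at $\mu$, with

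$$
(\lambda I_n-A)X+BY=I_n . \tag{8}
$$

For $\mu=\infty$, take $X=(\lambda I_n-A)^{-1}$ and $Y=O$. For finite $\mu$, let the constant matrix $J$ select $n$ independent columns of $[\,\mu I_n-A\;\;B\,]$, and take $\begin{bmatrix}X\\Y\end{bmatrix}=J\big([\,\lambda I_n-A\;\;B\,]J\big)^{-1}$.

Multiply (8) by $\Omega$ on the left and by $C^\top$ on the right. By (3), this gives the identity of rational matrices

$$
(\lambda I_p-W)\,(CXC^{\top})+V\,(YC^{\top})=I_p . \tag{9}
$$

Thus $[\,\lambda I_p-W\;\;V\,]$ has a right inverse that is finite at $\mu$. By Lemma A.2, it has no zero there. ∎

**Proof of Corollary IV.2.** Again we may take $K=O$. The matrices $X=(\lambda I_n-A-BF)^{-1}$ and $Y=-FX$ satisfy (8), and for them (9) reads $G_KR=I_p$.

Under the further hypotheses, $\Theta$, $\lambda\Theta$, $W$ and $V$ are stable, so $\Theta G_K$ is stable. By (4), $M^{-1}N=L$. Stabilizability provides an $F$ for which $A+BF$ is stable, and for any such $F$ the matrix $R$ is stable and strictly proper. Since $\Theta^{-1}=S_2^{-1}(\lambda I_p-A_x)S_1^{-1}$ is a polynomial of degree one, $R\Theta^{-1}$ is stable. Finally, $(\Theta G_K)(R\Theta^{-1})=I_p$. ∎

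**Proof of Proposition III.2.** Formula (2) is a realization of $[\,W_K\;\;V_K\,]$ of order $n-p$. Together with (4), this shows that each $(W_K,V_K)$ has the stated properties.

For the converse we use two standard facts [12]: a proper TFM has a realization of order equal to its McMillan degree, and any two minimal realizations of it are similar. Write

$$
[\,W'\;\;V'\,]=[\,A'_{11}\;\;B'_1\,]+A'_{12}(\lambda I_r-A'_{22})^{-1}[\,A'_{21}\;\;B'_2\,],\qquad r\le n-p,
$$

and assemble these blocks into $(A',B')$ as in (1). By (4), the system $(A',B',[\,I_p\;\;O\,])$ realizes $L$, and its order is $p+r\le n$. Minimality of (1) forces $r=n-p$. Hence there is a real invertible $T$ with $A'=TAT^{-1}$, $B'=TB$ and $CT=C$.

The last equation says that $T=\operatorname{diag}(I_p,S)\,T_K$ for some $K$ and some invertible $S$. The block diagonal factor replaces $H_K$ by $H_KS^{-1}$ and $[\,A^K_{21}\;\;B^K_2\,]$ by $S[\,A^K_{21}\;\;B^K_2\,]$, and it leaves $A^K_{11}$ and $B_1^K$ unchanged. By (2), $(W',V')=(W_K,V_K)$. ∎

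**Proof of Proposition IV.3.** Apply $T_K$ to the system $(A+EC,[\,E\;\;B\,],C)$. Equation (7) says that $KE_1+E_2=-A^K_{21}$, and by definition $E_1=A_x-A^K_{11}$. The new state and input matrices are therefore

$$
\begin{bmatrix}A_x&A_{12}\\O&A^K_{22}\end{bmatrix},\qquad
\begin{bmatrix}A_x-A^K_{11}&B^K_1\\-A^K_{21}&B^K_2\end{bmatrix}.
$$

For this system, the pair (2) consists of $A_x$ and $[\,A_x-W_K\;\;V_K\,]$. By (4),

$$
[\,M\;\;N\,]=[\,I_p\;\;O\,]+(\lambda I_p-A_x)^{-1}[\,A_x-W_K\;\;V_K\,]=(\lambda I_p-A_x)^{-1}G_K .
$$

∎
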